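\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proofidea}{\par\noindent\emph{Proof idea:}}{\qed\par\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}

\title{How Wrong Can the Steady-State Policy Gradient Be?\\ A Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that finite average episode length, which guarantees a unique steady state in episodic reinforcement learning, does not tie the steady-state policy gradient formula to the gradient it is meant to compute. Given any $C^2$ function and any continuous vector field on a cube, we build an episodic learning process with bounded rewards whose performance is the function and whose policy gradient formula converges absolutely to the field, at every interior parameter. We then determine the largest possible error when episodes end at a random time $T$ independent of the actions. With rewards in $[-1,1]$, the error in the inverse Fisher norm is at most
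$\limsup_n \E(T-n)^+/\sqrt{2\log\log n/n}$ almost everywhere,
and every continuous error field strictly below the corresponding $\liminf$ occurs. Finally, the effect survives truncation to a finite MDP: with horizon $H$, nearly $\sqrt H$ exact steady-state samples and an exact critic can report the wrong sign of a linear objective.
\end{abstract}

\section{Introduction}

The policy gradient theorem~\cite{sutton} expresses the derivative of a policy's performance as a sum of local effects. At each state, one asks what a small change of the policy \emph{at that state} would gain, and one averages the answers over the states that the policy visits. Actor-critic methods estimate this average.

For episodic tasks, Huang~\cite{huang} showed that the average can be taken under a steady state. If the state space is countable and every policy has finite average episode length, then the process that repeats episodes forever has a unique stationary distribution under each policy. The steady-state policy gradient theorem (\cite{huang}, Theorem 5) asserts, under the same hypothesis, that the stationary average of the local effects gives the exact gradient. This is correct for finite state spaces. For infinite ones, other treatments impose extra conditions~\cite{glynnlecuyer,rheeglynn,ribera}. It is natural to suppose that such conditions only serve to make both sides of the identity exist.

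In this paper we show that both sides can exist everywhere and be unrelated. The performance can be \emph{any} smooth function while the formula converges absolutely to \emph{any} continuous vector field (Section~\ref{sec:any}). This already happens when the policy tosses independent coins and the episode length does not depend on the actions.

We then find how large the error can be for such action-independent time-outs (Section~\ref{sec:lil}). Two quantities compete. One is the expected reward that the environment can still pay after step $n$. The other is the accuracy with which the environment can infer the policy parameter from the first $n$ actions, simultaneously for all $n$. The latter is given by the law of the iterated logarithm. The limiting ratio of the two is exactly the largest possible error. The upper bound holds for all state-dependent policy classes with bounded score, and the matching construction realizes every continuous error field strictly inside the bound.

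Conceptually, the results locate the gap in the usual proof, and they carry over to average reward and to non-geometric discounting (Section~\ref{sec:concept}). Algorithmically, they give finite MDPs in which the theorem is true but large batches of ideal steady-state samples still point downhill (Section~\ref{sec:algo}).

\section{Preliminaries}
\label{sec:prelim}

\textbf{Episodic learning process.}
Following~\cite{huang}, an episodic learning process is an MDP with countable state and action spaces and a bounded reward $R(s)$. Its terminal states $\mathcal S_\perp$ share one action-independent transition law, which starts the next episode. The episode length $T$ must have finite mean under every policy. For a policy $\pi_\theta$ we write $J(\theta)=\E\sum_{t=1}^{T}R(s_t)$ for the performance and $\rho_\theta$ for the stationary distribution. The value $Q_\theta(s,a)$ is the expected reward from the next state to the end of the episode. We put $V_\theta(s)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$ and $A_\theta=Q_\theta-V_\theta$.

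\textbf{Policy gradient formula.}
The parameter ranges over an open set $\Theta\subseteq\Real^d$. A policy class is \emph{regular} if each $\pi_\theta(a|s)$ is positive and $C^1$ in $\theta$, and the score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ is bounded over all $s,a$, locally uniformly in $\theta$. Theorem 5 of~\cite{huang} states that $\nabla J=g$, where
\begin{equation}\label{eq:g}
g(\theta)=(\E T-1)\;\E_{s\sim\rho_\theta}\Big[\,\E_{a\sim\pi_\theta(\cdot|s)}\big[Q_\theta(s,a)\,\psi_\theta(s,a)\big]\;\Big|\;s\notin\mathcal S_\perp\Big].
\end{equation}
The inner expectation is unchanged if $Q_\theta$ is replaced by $A_\theta$. We say that the formula is \emph{well defined} if $\E_{s,a\sim\rho_\theta}|A_\theta\psi_\theta|$ is finite and locally bounded in $\theta$. In that case the sum over states converges absolutely, and the usual advantage estimator is integrable with mean $g$. We call $g-\nabla J$ the \emph{error}.

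We sum over actions first, as in~\cite{sutton}. Without the baseline $V_\theta$, the product $Q_\theta\psi_\theta$ need not be jointly integrable in our examples. A joint expectation is either undefined or equal to the iterated one, so a nonzero error contradicts the theorem under both readings.

\textbf{Probability inequalities.}
Besides Hoeffding's inequality, we use two standard results.

\begin{proposition}[Burkholder~\cite{burkholder}]\label{prop:burk}
For $1<p<\infty$ there is $C_p$ such that, for any $Y\in L^p$ and any filtration, the differences $D_t=\E[Y|\mathcal F_t]-\E[Y|\mathcal F_{t-1}]$ satisfy $\|(\sum_tD_t^2)^{1/2}\|_p\le C_p\|Y\|_p$.
\end{proposition}

\begin{proposition}[Maximal Bernstein inequality~\cite{freedman}]\label{prop:bern}
Let $\xi_t$ be independent and centered, with $|\xi_t|\le b$ and variance at most $\sigma^2$. Then for $y>0$,
\[
\P\Big[\max_{m\le n}\Big|\sum_{t\le m}\xi_t\Big|\ge y\Big]\le 2\exp\Big(-\frac{y^2}{2(n\sigma^2+by/3)}\Big).
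\]
\end{proposition}

We write $|\cdot|$ for the Euclidean norm, $\clip(y;b)$ for the point of $[-b,b]$ nearest to $y$, and
\[
\ell(n)=\sqrt{2\log\log n/n}\qquad(n\ge16).
\]

\section{Modeling random time-outs with clocked processes}
\label{sec:clock}

\begin{definition}
A \textbf{clock} is a summable sequence $1=q_1\ge q_2\ge\dots>0$. A \textbf{clocked process} has one terminal state $\perp$, with reward zero, and its other states are divided into layers $\mathcal S_1,\mathcal S_2,\dots$. From $\perp$ it enters $\mathcal S_1$ by an action-independent law. From any state of $\mathcal S_t$, under any action, it moves into $\mathcal S_{t+1}$ with probability $q_{t+1}/q_t$ and to $\perp$ otherwise. We set
\[
W_n=\sum_{t>n}q_t,\qquad
\Lambda^-=\liminf_{n\to\infty}\frac{W_n}{\ell(n)},\qquad
\Lambda^+=\limsup_{n\to\infty}\frac{W_n}{\ell(n)}.
\]
\end{definition}

Under every policy $\P[T>t]=q_t$, so $\E T=1+W_0$ and $W_n=\E(T-n-1)^+$. Hence a clocked process is an episodic learning process. Any MDP stopped at an independent random time with this law is clocked, once the step counter is included in the state.

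Let $\P_\theta$ be the law of the endless trajectory $(s_1,a_1,s_2,\dots)$ obtained by conditioning each transition on survival. Define the \emph{weighted return}
\[
G=\sum_{t\ge1}q_tR(s_t).
\]
Conditioned on being non-terminal, the steady state gives $s\in\mathcal S_t$ the mass $q_t\P_\theta[s_t=s]/W_0$. Also $q_tQ_\theta(s_t,a_t)=\E_\theta[\sum_{u>t}q_uR(s_u)\mid s_t,a_t]$. Writing $\omega_t=(s_1,a_1,\dots,s_t)$ and $\psi_t=\psi_\theta(s_t,a_t)$, we obtain
\begin{equation}\label{eq:reduce}
\begin{gathered}
J(\theta)=\E_\theta G,\qquad g(\theta)=\sum_{t\ge1}\E_\theta[D_t\psi_t],\\
\text{where}\quad D_t=q_tA_\theta(s_t,a_t)=\E_\theta[G|\omega_t,a_t]-\E_\theta[G|\omega_t].
\end{gathered}
\end{equation}
The formula is well defined exactly when $\sum_t\E_\theta|D_t\psi_t|$ is locally bounded.

All our constructions use the \emph{coin process}. Its action set is $\{0,1\}^d$, and its state records the past actions: $s_t=(a_1,\dots,a_{t-1})$. For $\theta\in(0,1)^d$, the policy ignores the state and draws independent coordinates with means $\theta_1,\dots,\theta_d$. This class is regular. Only the clock and the reward remain to be chosen. We write $x_n=(a_1+\dots+a_n)/n$.

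\section{The steady-state gradient can be any vector field}
\label{sec:any}

We begin with an example. Take $d=1$ and a clock with $q_t\sim t^{-3/2}\sqrt{\log\log t}$. For $j\ge0$, compare the first $2^j$ actions with the next $2^j$:
\[
Y_j=\clip\Big(2^{-j}\sum_{t\le 2^j}(a_t-a_{t+2^j})\;;\;3\sqrt{2^{-j}\log(j+2)}\Big).
\]
Set $R(s_1)=0$ and
\begin{equation}\label{eq:example}
R(s_2)=-\frac{a_1}{q_2},\qquad
R(s_t)=\frac{Y_j}{W_{2^{j+1}}-W_{2^{j+2}}}\quad\text{for }2^{j+1}<t\le2^{j+2}.
\end{equation}
These rewards are bounded, and $G=-a_1+\sum_jY_j$. Each $Y_j$ has mean zero by symmetry, so $J(\theta)=-\theta$. Without clipping, $Y_j$ would equal $2(x_{2^j}-x_{2^{j+1}})$, and the series would telescope to $G=a_1-2\theta$ almost surely. No single action affects the term $-2\theta$, so the formula would see only $a_1$ and return $+1$. We shall prove that clipping does not change this:
\[
J'(\theta)=-1\quad\text{and}\quad g(\theta)=+1\qquad\text{for every }\theta\in(0,1).
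\]

The general construction has two ingredients. The first says which weighted returns a clock can pay.

\begin{lemma}\label{lem:pay}
Let $G$ be a function of the action sequence with $|G|\le W_0$. Suppose that for each $t\ge1$ there is a function $c_t$ of $(a_1,\dots,a_{t-1})$ with $|G-c_t|\le W_t$ everywhere. Then $G$ is the weighted return of a coin process with $|R|\le1$.
\end{lemma}
\begin{proofidea}
At step $t$, move the accumulated payment as far toward $c_t$ as the reward bound permits. See Appendix~\ref{app:pay}.
\end{proofidea}

The second says that approximate telescoping creates an exact error. An \emph{approximating sequence} for a continuous $h:[0,1]^d\to\Real^d$ is a sequence $h_j\to h$ with $\sum_j\|h_{j+1}-h_j\|_\infty<\infty$ and Lipschitz constants $O(j+1)$. One always exists: take polynomials within $2^{-m}$ of $h$ and repeat each of them long enough.

\begin{lemma}\label{lem:telescope}
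Let $(h_j)$ be an approximating sequence for $h$. Fix an integer $\lambda\ge2$, and put $N_j=\lambda^j$ and $\Delta_j=x_{N_j}-x_{N_{j+1}}$. Suppose that a coin process has weighted return $G=\sum_{j\ge j_0}Y_j$, where $Y_j$ is a function of the first $N_{j+1}$ actions. If for some $p\in(1,\infty)$
\begin{equation}\label{eq:close}
\sum_{j\ge j_0}\sqrt{N_j}\,\sup_\theta\big\|Y_j-h_j(\theta)\cdot\Delta_j\big\|_{L^p(\P_\theta)}<\infty,
\end{equation}
then $J$ is $C^1$, the formula is well defined, and $g=\nabla J+h$ on $(0,1)^d$.
\end{lemma}
\begin{proofidea}
The terms $h_j(\theta)\cdot\Delta_j$ contribute $h$ to the formula and nothing to the performance. The remainders contribute equally to $g$ and $\nabla J$. See Appendix~\ref{app:telescope}.
\end{proofidea}

\begin{theorem}\label{thm:any}
Fix a clock with $\Lambda^->0$. For every $\Phi\in C^2([0,1]^d)$ and every continuous $F:[0,1]^d\to\Real^d$, there is a bounded reward on the coin process for which the formula is well defined and
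\[
J(\theta)=\Phi(\theta),\qquad g(\theta)=F(\theta)\qquad\text{for all }\theta\in(0,1)^d.
\]
Example~\eqref{eq:example} realizes $\Phi(\theta)=-\theta$ and $F\equiv1$.
\end{theorem}
\begin{proofidea}
Approximate $h=F-\nabla\Phi$, and pay clipped versions of $h_j(x_{2^{j+1}})\cdot\Delta_j$. These change sign when two blocks of actions are swapped, so they have mean zero. A series of Bernstein polynomials supplies the performance $\Phi$. See Appendix~\ref{app:any}.
\end{proofidea}

\section{The error obeys a law of the iterated logarithm}
\label{sec:lil}

We now normalize $|R|\le1$ and allow any clocked process and any regular policy class. Let $I(\theta)$ be a continuous, positive definite matrix that bounds the Fisher information of one action:
\[
\sum_a\pi_\theta(a|s)\,\psi_\theta(s,a)\psi_\theta(s,a)^\top\preceq I(\theta)\qquad\text{for all }s.
\]
We measure errors in the norm $\|v\|_\theta=(v^\top I(\theta)^{-1}v)^{1/2}$. For the coin process we take $I$ to be the Fisher information itself. Then $\|v\|_\theta^2=\sum_iv_i^2\theta_i(1-\theta_i)$ is the variance of $v\cdot a_t$, and it makes sense on the closed cube.

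The upper bound rests on the fact that all parameters in a short interval can produce the same trajectory with a probability that is not too small.

\begin{lemma}\label{lem:overlap}
Let $\theta$ be a scalar in $C=[c-r,c+r]$. Suppose that on $C$ the score is at most $B$ in absolute value and the Fisher information is at most $I$, at every state. For every history $\omega$, summing over its $n$-step continuations $\eta$,
\[
\sum_\eta\inf_{\theta\in C}\P_\theta(\eta|\omega)\ \ge\ \tfrac12\exp\Big(-4Br\sqrt n-\tfrac12e^{Br}Inr^2\Big).
\]
\end{lemma}
\begin{proofidea}
Split the log-likelihood ratio against $c$ into a martingale and a drift, and bound both uniformly on $C$. See Appendix~\ref{app:overlap}.
\end{proofidea}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider a clocked process with $|R|\le1$ and $\Lambda^+<\infty$, and a regular policy class for which the formula is well defined. Then $J$ is locally Lipschitz, and
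\[
\|g(\theta)-\nabla J(\theta)\|_\theta\le\Lambda^+\qquad\text{for almost every }\theta.
\]
If $\Lambda^+=0$ and $g$ is continuous, then $\nabla J=g$ everywhere.
\end{theorem}
\begin{proofidea}
Use checkpoints $n_k$ with $\log\log n_k\approx\log k$. At checkpoint $k$, cut the parameter range into intervals of radius $r_k\approx\ell(n_k)/\sqrt I$. By Lemma~\ref{lem:overlap}, a fraction $1/k$ of the remaining trajectories can be made common to a whole interval. On those trajectories the future return varies by at most $2W_{n_k}$ over a length $2r_k$, so it hides a slope of at most $W_{n_k}/r_k$. Since $\sum1/k=\infty$, all trajectories are eventually accounted for. See Appendix~\ref{app:upper}.
\end{proofidea}

\begin{theorem}[Matching construction]\label{thm:lower}
Fix a clock and a continuous $h:[0,1]^d\to\Real^d$ with $\max_\theta\|h(\theta)\|_\theta<\Lambda^-$. There is a reward with $|R|\le1$ on the coin process for which $J$ is $C^1$, the formula is well defined, and
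\[
g(\theta)-\nabla J(\theta)=h(\theta)\qquad\text{for all }\theta\in(0,1)^d.
\]
\end{theorem}
\begin{proofidea}
Paying block by block loses a constant factor. Instead we treat the telescoping sum as a running debt and pay it off as fast as the clock allows. The debt is cancelled whenever the actions are seen to violate the iterated logarithm boundary. Cancellations are rare enough for Lemma~\ref{lem:telescope} to apply with $p$ close to $1$. See Appendix~\ref{app:lower}.
\end{proofidea}

When $\Lambda^-=\Lambda^+=\Lambda$, the two theorems determine the possible continuous errors, apart from fields that touch the boundary $\|h\|_\theta=\Lambda$. Only the size of the error is constrained. In particular, it need not be a gradient field.

\section{Conceptual implications}
\label{sec:concept}

Table~\ref{tab} lists the three regimes. The first row includes the tail $t^{-3/2}$ itself, so the transition is finer than any power of $t$.

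\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
$\P[T>t]$ & $\Lambda$ & Error of a well-defined formula, $|R|\le1$\\
\hline
$o(t^{-3/2}\sqrt{\log\log t})$ & $0$ & zero almost everywhere\\
$\sim c\,t^{-3/2}\sqrt{\log\log t}$ & $\sqrt2\,c$ & norm at most $\sqrt2\,c$, and this is sharp\\
$\sim c\,t^{-\alpha}$, $1<\alpha<3/2$ & $\infty$ & any continuous field\\
\hline
\end{tabular}
\caption{The error of the steady-state formula in clocked processes.}
\label{tab}
\end{table}

The examples show where the proof in~\cite{huang} needs a further hypothesis. Even granting that all value functions are differentiable, unrolling the Bellman equation of the coin process gives
\[
\nabla J=\sum_{t<n}\E_\theta[D_t\psi_t]+q_n\E_\theta[\nabla V_\theta(s_n)].
\]
The last term tends to $\nabla J-g$. If this limit is nonzero, the sum of these terms over $n$ diverges, and so do the stationary averages of $\nabla V_\theta$ and $\nabla Q_\theta$. The proof subtracts the latter average from both sides of an equation. The existence and convergence results for the steady state in~\cite{huang} are unaffected.

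Two other formalisms inherit our results. First, the average reward of a clocked process is $J/\E T$, with $\E T$ constant. Its differential action values, computed up to the next visit to $\perp$, differ from $Q_\theta$ by a term that does not depend on the action. So the average-reward formula of~\cite{sutton} equals $g/\E T$ and fails in the same examples. Second, $G$ is the return under the discount sequence $(q_t)$, by the familiar correspondence between hazard and discounting~\cite{fedus}. Table~\ref{tab} therefore also describes policy gradients under non-geometric discounting.

\section{Algorithmic implications}
\label{sec:algo}

By Theorem~\ref{thm:any}, the idealized actor-critic dynamics $\dot\theta=g(\theta)$ can be any continuous dynamics on the cube, whatever the smooth objective is. In example~\eqref{eq:example}, the performance decreases at unit rate until $\theta$ reaches the worst end of its range.

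A hard time-out makes this example finite and restores the identity $\nabla J=g$. However, the missing part of the gradient is then carried by states that the steady state rarely visits.

\begin{theorem}\label{thm:finite}
In example~\eqref{eq:example}, force termination after layer $H\ge2$. The resulting finite MDP has performance $J_H(\theta)=-\theta$, and its rewards and average episode length are bounded uniformly in $H$. Fix $\theta\in(0,1)$. Draw $K$ independent non-terminal pairs $(s^i,a^i)$ from its exact steady state, and use its exact advantage $A^H_\theta$ and mean length $\E T_H$ to form
\[
\hat g=\frac{\E T_H-1}{K}\sum_{i\le K}A^H_\theta(s^i,a^i)\,\psi_\theta(s^i,a^i).
\]
If $H,K\to\infty$ with $K=o(\sqrt H/\log\log H)$, then $\hat g\to+1$ in probability.
\end{theorem}
\begin{proofidea}
With high probability, all samples come from layers where the time-out has little effect on the advantage. See Appendix~\ref{app:finite}.
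\end{proofidea}

Thus an unbiased estimator settles on $+1$ over a long range of batch sizes, although its mean is $-1$. The task itself is easy. Episode returns are bounded by a constant times $T$, so they are uniformly integrable over $H$. Comparing average returns at $\theta=1/4$ and $\theta=3/4$ therefore finds the right direction with probability $0.99$, using a number of episodes independent of $H$.

\section{Discussions}

The closest earlier results are sufficient conditions for gradient formulas. Glynn and L'Ecuyer~\cite{glynnlecuyer} work under exponential moment or geometric ergodicity assumptions. Rhee and Glynn~\cite{rheeglynn} give Lyapunov conditions that allow heavy tails. Ribera Borrell, Richter and Sch\"utte~\cite{ribera} treat random horizons in RL, and their proof of the state-space formula assumes a bounded gradient of the value function. These works give conditions under which the error vanishes. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine its size when it does not.

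The negative results known to us are of other kinds. Nota and Thomas~\cite{nota} show that the update obtained by \emph{omitting} the outer discount factor need not be a gradient. Wang, Herbert and Gao~\cite{wang} show that chaotic dynamics can make the objective \emph{non-differentiable}. We know of no earlier example in which the unmodified formula converges absolutely on an open set and differs throughout it from the gradient of a smooth objective.

Several of our tools are borrowed. Dividing the terms of a telescoping series by survival probabilities is the debiasing device of McLeish~\cite{mcleish} and of Rhee and Glynn~\cite{debias}. Realizing a smooth function by a series of Bernstein polynomials comes from the literature on coin simulation, where Holtz, Nazarov and Peres~\cite{hnp} relate smoothness to the tail of the running time. The construction for Theorem~\ref{thm:lower} combines iterated logarithm confidence sequences~\cite{darling} with a queueing recursion of Lindley's type~\cite{lindley}. The proof of Theorem~\ref{thm:upper} uses splitting by a common minorant~\cite{nummelin}, applied across parameters instead of across starting states.

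Theorem~\ref{thm:upper} requires that termination depend on the step counter alone. We do not determine the sharp bound when the actions can influence the episode length, nor whether fields on the boundary $\|h\|_\theta=\Lambda$ are attained.

\appendix
\section{Complete Proofs}

In proofs about the coin process, $\|\cdot\|_p$ is the $L^p(\P_\theta)$ norm, and the constants in $O(\cdot)$ do not depend on $\theta$. Hoeffding's inequality gives $\|x_n-\theta\|_p=O(n^{-1/2})$ for each finite $p$. By the Cauchy--Schwarz inequality, an approximating sequence therefore satisfies
\begin{equation}\label{eq:plug}
\big\|(h_j(x_n)-h_j(\theta))\cdot\Delta_j\big\|_p=O\big((j+1)/N_j\big)\qquad\text{for }n\in\{N_j,N_{j+1}\}.
\end{equation}
We fix a number $M>0$ with $\|h_j\|_\infty\le M$ for all $j$.

\subsection{Lemma~\ref{lem:pay}}\label{app:pay}
\begin{proof}
Put $G_0=0$. Let $G_t$ be the point of $[G_{t-1}-q_t,G_{t-1}+q_t]$ nearest to $c_t$, and set $R(s_t)=(G_t-G_{t-1})/q_t$. This is a function of $s_t$ with values in $[-1,1]$.

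We show $|G-G_t|\le W_t$ by induction. The case $t=0$ is assumed, and so is the case $G_t=c_t$. If $G_t=G_{t-1}+q_t<c_t$, then
\[
G_t-W_t<c_t-W_t\le G\le G_{t-1}+W_{t-1}=G_t+W_t.
\]
The remaining case is symmetric. As $W_t\to0$, we get $G=\sum_tq_tR(s_t)$.
\end{proof}

\subsection{Lemma~\ref{lem:telescope}}\label{app:telescope}
\begin{proof}
Fix $\theta$ and let $\mathcal F_t=\sigma(a_1,\dots,a_t)$. For integrable $Y$, put $D_tY=\E_\theta[Y|\mathcal F_t]-\E_\theta[Y|\mathcal F_{t-1}]$ and
\[
S(Y)=\sum_t\E_\theta|D_tY|,\qquad \Gamma(Y)=\sum_t\E_\theta[(D_tY)\psi_t].
\]
If $S(Y)<\infty$, then $|\Gamma(Y)|\le B(\theta)S(Y)$, where $B(\theta)=\max|\psi_\theta|$ is locally bounded. We use three facts.
\begin{enumerate}
\item[(a)] If $Y$ is a fixed function of $a_1,\dots,a_n$, then $\Gamma(Y)=\E_\theta[Y\sum_{t\le n}\psi_t]=\nabla\E_\theta Y$. Moreover $S(Y)\le C_p\sqrt n\|Y\|_p$, by Cauchy--Schwarz and Proposition~\ref{prop:burk}.
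\item[(b)] For a fixed vector $v$, we have $D_t(v\cdot x_n)=v\cdot(a_t-\theta)/n$ for $t\le n$. Hence $S(v\cdot x_n)\le|v|$, and $\Gamma(v\cdot x_n)=v$ by (a). In particular $\Gamma(v\cdot\Delta_j)=0$.
\item[(c)] If $Y=\sum_iX_i$ in $L^1$ and $\sum_iS(X_i)<\infty$, then $S(Y)\le\sum_iS(X_i)$ and $\Gamma(Y)=\sum_i\Gamma(X_i)$. This follows from the $L^1$ continuity of each $D_t$ and Fubini's theorem.
\end{enumerate}

Let $U_j=Y_j-h_j(\theta)\cdot\Delta_j$. We have $\|Y_j\|_p=O(N_j^{-1/2})$, so the series for $G$ converges in $L^1$. With the convention $h_{j_0-1}=0$, summation by parts gives, in $L^1$,
\[
G=\sum_{j\ge j_0}U_j+\sum_{j\ge j_0}\big(h_j(\theta)-h_{j-1}(\theta)\big)\cdot(x_{N_j}-\theta).
\]
By (a) and \eqref{eq:close}, $\sum_j\sup_\theta S(U_j)<\infty$. By (b), the same holds for the terms of the second series. So (c) shows that $S(G)$ is bounded in $\theta$, and the formula is well defined. By \eqref{eq:reduce}, (b) and (c),
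\[
g(\theta)=\Gamma(G)=\sum_j\Gamma(U_j)+h(\theta).
\]
Finally, (a) and (b) give $\Gamma(U_j)=\Gamma(Y_j)=\nabla\E_\theta Y_j$. Since $|\Gamma(U_j)|\le B(\theta)S(U_j)$, the series $\sum_j\nabla\E_\theta Y_j$ converges locally uniformly. Each $\E_\theta Y_j$ is a polynomial, so $J=\sum_j\E_\theta Y_j$ is $C^1$ with gradient $\sum_j\Gamma(U_j)$.
\end{proof}

\subsection{Theorem~\ref{thm:any}}\label{app:any}
\begin{proof}
Take $\lambda=2$, $j_0=0$, and an approximating sequence for $h=F-\nabla\Phi$.

\emph{The part that creates the error.} Define
\[
Y_j'=\clip\big(h_j(x_{N_{j+1}})\cdot\Delta_j\;;\;b_j\big),\qquad b_j=\tfrac32M\sqrt{d\log(j+2)/N_j}.
\]
Note that $\Delta_j=\frac1{2N_j}\sum_{t\le N_j}(a_t-a_{t+N_j})$. Swapping the two blocks of $N_j$ actions preserves $\P_\theta$ and $x_{N_{j+1}}$, and it negates $\Delta_j$. Hence $\E_\theta Y_j'=0$.

Hoeffding's inequality gives $\P_\theta[|\Delta_j|>y]\le2d\exp(-4N_jy^2/d)$. So clipping has an effect with probability at most $2d(j+2)^{-9}$. By H\"older's inequality, the $L^2$ norm of the change it makes is at most
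\[
M\|\Delta_j\|_4\,\big(2d(j+2)^{-9}\big)^{1/4}=O\big(N_j^{-1/2}(j+2)^{-9/4}\big).
\]
Together with \eqref{eq:plug}, this shows that $(Y_j')$ satisfies \eqref{eq:close} with $p=2$.

\emph{The part that creates the performance.} Let $(\mathcal B_n\phi)(\theta)=\E_\theta\phi(x_n)$ and $[\phi]=\sum_i\|\partial_i^2\phi\|_\infty$. Taylor's formula, applied to one coordinate at a time, gives $\|\phi-\mathcal B_n\phi\|_\infty\le[\phi]/(8n)$. Also $[\mathcal B_n\phi]\le[\phi]$, because $\partial_i^2\mathcal B_n\phi$ is $n(n-1)$ times an average of second differences of $\phi$ with step $1/n$.

Set $\phi_0=\Phi$ and $\phi_{k+1}=\phi_k-\mathcal B_{16^k}\phi_k$. Then $[\phi_k]\le2^k[\Phi]$ and $\|\phi_{k+1}\|_\infty\le8^{-k-1}[\Phi]$. Consequently $\Phi=\sum_k\mathcal B_{16^k}\phi_k$. Put $Y_{4k}''=\phi_k(x_{16^k})$, and $Y_j''=0$ when $4\nmid j$. Then $\sum_j\E_\theta Y_j''=\Phi(\theta)$ and $\|Y_j''\|_\infty=O(N_j^{-3/4})$.

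\emph{Assembly.} The variables $Y_j=Y_j'+Y_j''$ satisfy \eqref{eq:close}, and $\|Y_j\|_\infty=O(\sqrt{2^{-j}\log(j+2)})$. Let $G=\sum_jY_j$ and $c_t=\sum_{j:N_{j+1}<t}Y_j$. Then $G$ is bounded and $\|G-c_t\|_\infty=O(\ell(t))$ as $t\to\infty$. Since $\Lambda^->0$ and every $W_t$ is positive, there is a constant $C$ with $|G|\le CW_0$ and $|G-c_t|\le CW_t$ for all $t\ge1$. Lemma~\ref{lem:pay}, applied to $G/C$, realizes $G$ with $|R|\le C$. We have $J=\Phi$, and Lemma~\ref{lem:telescope} gives $g=\nabla\Phi+h=F$.

For $d=1$, $\Phi(\theta)=-\theta$ and $h_j\equiv M=2$, this $G$ is the weighted return of example~\eqref{eq:example}. By \eqref{eq:reduce}, $J$ and $g$ depend on the reward only through $G$. This proves the last assertion.
\end{proof}

\subsection{Lemma~\ref{lem:overlap}}\label{app:overlap}
\begin{proof}
Let $b_z(s)=\sum_a\pi_c(a|s)\psi_z(s,a)$ and $M_z=\sum_t(\psi_z(s_t,a_t)-b_z(s_t))$, where $t$ runs over the $n$ steps. The transition probabilities cancel in a likelihood ratio, so
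\[
\log\frac{\P_\theta(\eta|\omega)}{\P_c(\eta|\omega)}=\int_c^\theta\Big(M_z+\sum_tb_z(s_t)\Big)dz.
\]
Under $\P_c(\cdot|\omega)$, the variable $M_z$ is a sum of martingale differences and $\E M_z^2\le nB^2$. Hence $\E\int_C|M_z|dz\le2rB\sqrt n$. By Markov's inequality, $\int_C|M_z|dz\le4rB\sqrt n$ on a set of continuations of probability at least $1/2$.

Since $\sum_a\pi_z\psi_z=0$, we have
\[
b_z=\sum_a(\pi_c-\pi_z)\psi_z=-\int_c^z\sum_a\pi_y\psi_y\psi_z\,dy.
\]
For $y$ between $c$ and $z$ we have $\pi_y\le e^{Br}\pi_z$, so Cauchy--Schwarz gives $|b_z|\le e^{Br}I|z-c|$. On the set above, the log-likelihood ratio is therefore at least $-4Br\sqrt n-\frac12e^{Br}Inr^2$ for all $\theta\in C$ at once. Summing over that set proves the lemma.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
We first treat a scalar parameter on a compact interval $[\alpha,\beta]$, with score bounded by $B$ and Fisher information bounded by a constant $I>0$. We claim that
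\begin{equation}\label{eq:scalar}
\Big|J(\beta)-J(\alpha)-\int_\alpha^\beta g\,d\theta\Big|\le\Lambda^+\sqrt I\,(\beta-\alpha).
\end{equation}

\emph{Step 1: weights.} For a history $\omega=(s_1,a_1,\dots,s_t)$, said to have level $t$, put
\[
X_\theta(\omega)=\E_\theta[G|\omega],\qquad u_\theta(\omega)=\E_\theta[G\psi_t|\omega]=\E_\theta[D_t\psi_t|\omega].
\]
The function $X_\theta(\omega)$ is bounded by $W_0$. It is continuous in $\theta$, being a uniform limit of finite-horizon expectations. It lies within $W_t$ of $\sum_{i\le t}q_iR(s_i)$, which does not depend on $\theta$.

A \emph{weight} of level $t$ is a family of functions $f(\cdot,\omega)\ge0$, one for each history of that level. Each is piecewise $C^1$ and vanishes outside $[\alpha,\beta]$. Let $df(\cdot,\omega)$ be its distributional derivative on $\Real$, including all jumps. We require the total variation $\TV(f)=\sum_\omega\int|df(\cdot,\omega)|$ to be finite. Define
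\[
L(f)=-\sum_\omega\int X_\theta(\omega)\,df(\theta,\omega).
\]
Each measure $df(\cdot,\omega)$ has total mass zero, so
\begin{equation}\label{eq:Lbound}
|L(f)|\le W_t\TV(f).
\end{equation}
Let $f^+(\theta,\omega as')=f(\theta,\omega)\P_\theta(a,s'|\omega)$ be the weight advanced by one step. The product rule gives
\[
df^+=\P_\theta(a,s'|\omega)\big(df+f\,\psi_\theta(s_t,a)\,d\theta\big).
\]
Integrating against $X_\theta(\omega as')$ and summing, with all sums absolutely convergent, yields
\begin{equation}\label{eq:advance}
L(f)=L(f^+)+\int\sum_\omega f(\theta,\omega)u_\theta(\omega)\,d\theta.
\end{equation}

\emph{Step 2: removing common trajectories.} Fix $\varepsilon\in(0,1)$ and let $n_k=\lceil\exp(k^{1+\varepsilon})\rceil$. For each large $k$, divide $[\alpha,\beta]$ into equal cells of length $2r_k$, where
\[
r_k\sim\sqrt{\frac{2(1-\varepsilon)\log k}{I\,n_k}}.
\]
For $n_k-n_{k-1}$ steps, the bound of Lemma~\ref{lem:overlap} is $k^{-(1-\varepsilon)+o(1)}$. Take $k_0$ so large that this exceeds $1/k$ for all $k>k_0$. For each such $k$, each cell $C$ and each history $\omega$ of level $n_{k-1}$, there is then a measure $\mu_{C,\omega}$ on the continuations to level $n_k$, of mass exactly $1/k$, with $\mu_{C,\omega}\le\P_\theta(\cdot|\omega)$ for all $\theta\in C$.

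Define weights $f_t$ as follows. Start with $f_1(\theta,\omega)=\P_\theta(\omega)\one_{[\alpha,\beta]}(\theta)$. The law of $s_1$ does not depend on $\theta$, so $L(f_1)=J(\beta)-J(\alpha)$. Put $f_t=f_{t-1}^+$, except at the times $t=n_k$ with $k>k_0$, where
\[
f_{t}=f_{t-1}^+-\nu_k,\qquad
\nu_k(\theta,\omega\eta)=\sum_C\one_C(\theta)\,f_{n_{k-1}}(\theta,\omega)\,\mu_{C,\omega}(\eta).
\]
On $[\alpha,\beta]$ we have $0\le f_t\le\P_\theta$, with $f_t=\P_\theta$ for $t\le n_{k_0}$. For every $\theta$ in this interval, the mass $\sum_\omega f_{n_k}(\theta,\omega)$ equals
\[
m_k=\prod_{i=k_0+1}^k(1-1/i)=k_0/k.
\]
Now telescope \eqref{eq:advance} up to level $n_K$, and compare with $g=\sum_t\E_\theta u_\theta(\omega_t)$. This gives
\begin{equation}\label{eq:decomp}
\Big|J(\beta)-J(\alpha)-\int_\alpha^\beta g\Big|\le
\delta(k_0)+\sum_{k=k_0+1}^K|L(\nu_k)|+|L(f_{n_K})|,
\end{equation}
where $\delta(k_0)=\int_\alpha^\beta\sum_{t\ge n_{k_0}}\E_\theta|u_\theta(\omega_t)|\,d\theta$. The formula is well defined, so $\delta(k_0)\to0$ by dominated convergence.

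\emph{Step 3: variation estimates.} Let $\phi\ge0$ have variation $v$ in the interior of a cell $C$ of length $2r$. Its two boundary values sum to at most $2\inf_C\phi+v$. So $\phi\one_C$ has variation at most $r^{-1}\int_C\phi+2v$ on $\Real$. Writing $v_k=\TV(f_{n_k})$, we deduce
\begin{equation}\label{eq:nu}
\TV(\nu_k)\le\frac1k\Big(\frac{(\beta-\alpha)m_{k-1}}{r_k}+2v_{k-1}\Big).
\end{equation}
The score of at most $n_k$ steps is a sum of martingale differences, so $\sum_\eta|\partial_\theta\P_\theta(\eta|\omega)|\le B\sqrt{n_k}$. By the product rule and \eqref{eq:nu},
\[
v_k\le v_{k-1}+B(\beta-\alpha)m_{k-1}\sqrt{n_k}+\TV(\nu_k)\le3v_{k-1}+C_1m_k\sqrt{n_k},
\]
with $C_1$ independent of $k$ and $k_0$. Similarly $v_{k_0}\le2+B(\beta-\alpha)\sqrt{n_{k_0}}$. For large $k_0$ we have $3m_{k-1}\sqrt{n_{k-1}}\le\frac12m_k\sqrt{n_k}$ for all $k>k_0$. Induction then gives
\begin{equation}\label{eq:vk}
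v_k\le C_2m_k\sqrt{n_k}\qquad(k\ge k_0),
\end{equation}
with $C_2$ independent of $k$ and $k_0$.

\emph{Step 4: limits.} By the definition of $\Lambda^+$,
\[
W_{n_k}\le(\Lambda^++o(1))\sqrt{2(1+\varepsilon)\log k/n_k}.
\]
With \eqref{eq:Lbound} and \eqref{eq:vk}, this gives $|L(f_{n_K})|=O(k_0\sqrt{\log K}/K)$, which tends to zero as $K\to\infty$. Since $m_{k-1}/k=m_{k-1}-m_k$, the bounds \eqref{eq:Lbound}, \eqref{eq:nu} and \eqref{eq:vk} also give
\[
|L(\nu_k)|\le(m_{k-1}-m_k)\Big((\beta-\alpha)\frac{W_{n_k}}{r_k}+2C_2W_{n_k}\sqrt{n_{k-1}}\Big).
\]
The coefficients $m_{k-1}-m_k$ sum to $1$. Moreover
\[
\limsup_k\frac{W_{n_k}}{r_k}\le\Lambda^+\sqrt{I\,\frac{1+\varepsilon}{1-\varepsilon}},
\]
and $W_{n_k}\sqrt{n_{k-1}}\to0$ because $n_k/n_{k-1}\ge\frac12\exp((k-1)^\varepsilon)$. Letting $K\to\infty$, then $k_0\to\infty$, then $\varepsilon\to0$ in \eqref{eq:decomp} proves \eqref{eq:scalar}.

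\emph{Step 5: several parameters.} Apply \eqref{eq:scalar} along any segment in $\Theta$ with direction $v\ne0$, taking for the scalar information bound the maximum of $v^\top I(\theta)v$ on the segment. As $g$ is locally bounded, $J$ is locally Lipschitz, hence differentiable almost everywhere. For each rational $v$, Lebesgue's differentiation theorem on lines, Fubini's theorem and the continuity of $I$ give
\[
|v\cdot(g-\nabla J)(\theta)|\le\Lambda^+\sqrt{v^\top I(\theta)v}\qquad\text{for almost every }\theta.
\]
Outside one null set this holds for all rational $v$, and so for all $v$. By duality, $\|g-\nabla J\|_\theta\le\Lambda^+$ there. If $\Lambda^+=0$ and $g$ is continuous, then \eqref{eq:scalar} shows directly that the partial derivatives of $J$ are the coordinates of $g$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Choose numbers with
\[
\max_\theta\|h(\theta)\|_\theta<\kappa_0<\kappa_1<\kappa<L<\Lambda^-,
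\]
and an integer $\lambda\ge16$ with $\kappa(1+12/\sqrt\lambda)\le L$. Put $N_j=\lambda^j$ and $w_n=L\ell(n)$. Take $j_0\ge1$ so large that $w_n\le W_{n+1}$ for $n\ge N_{j_0}$, and $\ell(N_{j+1})\le2\lambda^{-1/2}\ell(N_j)$ for $j\ge j_0$. The function $\ell$ is decreasing on this range. Let $(h_j)$ be an approximating sequence for $h$.

\emph{Step 1: construction.} Define a target process by $Z_{N_{j_0}}=0$ and
\[
Z_n=Z_{N_j}+h_j(x_{N_j})\cdot(x_{N_j}-x_n)\qquad\text{for }N_j<n\le N_{j+1},\ j\ge j_0.
\]
For $j>j_0$, the \emph{alarm} $\mathcal E_j$ is the event that
\[
|Z_{N_j}-Z_m|>\kappa\ell(m)+\kappa\ell(N_j)\quad\text{for some }m\text{ with }\max(N_{j-2},N_{j_0})\le m\le N_j.
\]
Define a debt $y_n$ and payments $p_n$, starting from $y_{N_{j_0}}=0$. For $n>N_{j_0}$ let
\[
y_n'=y_{n-1}+Z_n-Z_{n-1},\qquad p_n=\clip(y_n';\,w_{n-1}-w_n).
\]
If $n=N_j$ and $\mathcal E_j$ occurs, cancel the amount $e_j=y_n'-p_n$ and set $y_n=0$. Otherwise set $y_n=y_n'-p_n$. Put $e_j=0$ outside $\mathcal E_j$.

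Let $G=\sum_np_n$ and $c_t=\sum_{n<t}p_n$. The payment $p_n$ depends only on $a_1,\dots,a_n$. Also $|G-c_t|\le w_{\max(t-1,N_{j_0})}\le W_t$ and $|G|\le W_0$. By Lemma~\ref{lem:pay}, $G$ is a weighted return with $|R|\le1$.

\emph{Step 2: the debt stays small.} We claim that, on every action sequence,
\begin{equation}\label{eq:debt}
|y_{N_j}|\le2L\ell(N_j)\qquad(j\ge j_0).
\end{equation}
By symmetry assume $y_{N_j}>0$. Let $m<N_j$ be the last time with $y_m\le0$. The debt is positive throughout $(m,N_j]$. So no alarm occurs in that range, and every payment there equals $w_{n-1}-w_n$. Hence
\begin{equation}\label{eq:lindley}
y_{N_j}\le Z_{N_j}-Z_m-L\ell(m)+L\ell(N_j).
\end{equation}
If $m\ge N_{j-2}$, the absence of $\mathcal E_j$ gives \eqref{eq:debt}. Otherwise $N_{i-2}\le m<N_{i-1}$ for some $i<j$. None of $\mathcal E_i,\dots,\mathcal E_j$ occurs, so
\[
|Z_{N_j}-Z_m|\le\kappa\ell(m)+\kappa\ell(N_i)+\sum_{l=i}^{j-1}2\kappa\ell(N_l)
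\le\kappa\ell(m)+\frac{12\kappa}{\sqrt\lambda}\ell(N_{i-1})\le L\ell(m).
\]
Now \eqref{eq:lindley} gives \eqref{eq:debt} again.

By construction, $\sum_{n\le N_j}p_n=Z_{N_j}-\sum_{i\le j}e_i-y_{N_j}$. Letting $j\to\infty$ and using \eqref{eq:debt},
\begin{equation}\label{eq:series}
G=\sum_{j\ge j_0}Y_j,\qquad Y_j=h_j(x_{N_j})\cdot\Delta_j-e_{j+1}.
\end{equation}
Each $Y_j$ is a function of the first $N_{j+1}$ actions. On $\mathcal E_j$, the amount $e_j$ equals $y_{N_{j-1}}$ plus the increment of $Z$ over $(N_{j-1},N_j]$, minus the payments in that range. Therefore
\begin{equation}\label{eq:cancel}
|e_j|\le\one_{\mathcal E_j}\big(3L\ell(N_{j-1})+M|\Delta_{j-1}|\big).
\end{equation}

\emph{Step 3: alarms are rare.} Let $\xi_t$ be as in Proposition~\ref{prop:bern}, and let $\sigma'>\sigma>0$. There is $\delta>0$ such that
\begin{equation}\label{eq:window}
\P\Big[\,\Big|\frac1m\sum_{t\le m}\xi_t\Big|>\sigma'\ell(m)\text{ for some }m\in[N_{j-2},N_j]\Big]=O(j^{-1-\delta}),
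\end{equation}
with constants depending only on $b,\sigma,\sigma'$ and $\lambda$. To see this, choose $1<\tau<(\sigma'/\sigma)^2$ and cover the window by a bounded number of intervals $[n,\tau n]$. On each, apply Proposition~\ref{prop:bern} with $y=\sigma'\sqrt{2n\log\log n}$. The resulting exponent is $-(\sigma'^2/(\tau\sigma^2)-o(1))\log\log n$, and $\log\log n=\log j+O(1)$. This proves \eqref{eq:window}.

Apply \eqref{eq:window} to $\xi_t=h(\theta)\cdot(a_t-\theta)$ with $(\sigma,\sigma')=(\kappa_0,\kappa_1)$. Apply it also to each coordinate of $a_t-\theta$ with $(\sigma,\sigma')=(1/2,1)$. For some $\delta>0$, outside an event of probability $O(j^{-1-\delta})$, all $m$ in the window satisfy
\[
|h(\theta)\cdot(x_m-\theta)|\le\kappa_1\ell(m),\qquad|x_m-\theta|\le\sqrt d\,\ell(m).
\]
When these bounds hold, $|h_i(x_{N_i})-h(\theta)|\le\eta_j$ for $i\in\{j-2,j-1\}$, where $\eta_j\to0$ is deterministic and independent of $\theta$. The increment $Z_{N_j}-Z_m$ spans at most two blocks, so it differs from $h(\theta)\cdot(x_m-x_{N_j})$ by at most $4\sqrt d\,\eta_j\ell(m)$. Once $4\sqrt d\,\eta_j\le\kappa-\kappa_1$, this excludes an alarm. Thus
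\[
\sup_\theta\P_\theta(\mathcal E_j)=O(j^{-1-\delta}).
\]

\emph{Step 4: conclusion.} Choose $1<p<p'<1+\delta$, and define $r$ by $1/p=1/p'+1/r$. By \eqref{eq:cancel} and H\"older's inequality,
\[
\|e_j\|_p\le\P_\theta(\mathcal E_j)^{1/p'}\big(3L\ell(N_{j-1})+M\|\Delta_{j-1}\|_r\big)
=O\Big(j^{-(1+\delta)/p'}\sqrt{\log j/N_j}\Big).
\]
This is summable after multiplication by $\sqrt{N_j}$. Together with \eqref{eq:plug}, it shows that the series \eqref{eq:series} satisfies \eqref{eq:close}. Lemma~\ref{lem:telescope} completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:finite}}\label{app:finite}
\begin{proof}
Every reward after layer $2$ has mean zero, so $J_H(\theta)=-\theta$. Truncation leaves the rewards unchanged, and $\E T_H-1=W_0-W_H$ increases to $W_0$.

Put $\varepsilon_H=K\log\log H/\sqrt H$ and $n=\lceil K\sqrt H\rceil$. By assumption $\varepsilon_H\to0$, so $n<H$ eventually. Since $W_t$ is of order $\ell(t)$, both $KW_n$ and $\sqrt n\,W_H$ are $O(\sqrt{\varepsilon_H})$.

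Let $\bar\rho$ be the steady-state law of a non-terminal pair in the untruncated process. The corresponding truncated law is $\bar\rho$ conditioned on the layers up to $H$. We can therefore couple the samples with $K$ independent draws from $\bar\rho$, so that they agree whenever the latter lie in those layers. With probability at least $1-KW_n/W_0\to1$, all these draws lie in the layers up to $n$.

Let $G_H=\sum_{t\le H}q_tR(s_t)$, and use the operators $D_t$ of Appendix~\ref{app:telescope}. By \eqref{eq:reduce}, Cauchy--Schwarz and the orthogonality of martingale differences,
\[
W_0\,\E_{\bar\rho}\big[|A_\theta-A_\theta^H|;\ \text{layer}\le n\big]
=\sum_{t\le n}\E_\theta|D_t(G-G_H)|\le\sqrt n\,\|G-G_H\|_2=O(\sqrt n\,W_H).
\]
This tends to zero, and the score is bounded. By Markov's inequality, replacing $A_\theta^H$ by $A_\theta$ changes the sample mean by an amount that tends to zero in probability. By Theorem~\ref{thm:any}, $A_\theta\psi_\theta$ is integrable under $\bar\rho$ with mean $1/W_0$. The law of large numbers now gives $\hat g\to1$ in probability.
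\end{proof}

\end{document}
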